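# AN EXACT KANTOROVICH-TYPE THRESHOLD FOR NEWTON'S METHOD UNDER TAYLOR CONDITIONS AT ONE POINT

Claude

*Autonomous unpublished manuscript*

*Abstract.* Suppose that we have norm bounds for the first few derivatives of an operator $F$ at the center of a ball, and a continuous increasing radial bound for the remainder in the Taylor expansion of $F'$. We determine how large the residual at the center may be if Newton's method is to converge for every such $F$, in every Banach space, from every point within a prescribed distance of the center. The threshold is given by two coupled scalar recursions. Below it we obtain error bounds that are optimal at each step. Above it the method breaks down for a smooth finite-dimensional system. The threshold value itself is left undecided.

For a start at the center and a center-Lipschitz condition alone, Kantorovich's constant $1/2$ is replaced by a sharp constant between $0.267$ and $0.268$. Under Kantorovich's own hypotheses, with parameter $h$ and Lipschitz constant $l$ on a ball of radius $1/l$, the largest concentric ball of guaranteed starting points has radius asymptotic to $1/(l\log_2\frac1{1-2h})$ as $h\uparrow1/2$.

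*Mathematics Subject Classification*: 65J15, 47J25, 49M15.
*Key words and phrases*: Newton's method, Banach space, center-Lipschitz condition, optimal error bounds, ball of starting points.

**1. Introduction.** Let $E_1,E_2$ be Banach spaces and let $F$ be a Fréchet differentiable map from the open ball $U(z_0,R)\subseteq E_1$ into $E_2$. We ask which information about $F$ guarantees that Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad \|x_0-z_0\|\le\sigma, \tag{1}$$

converges to a solution of

$$F(x)=0. \tag{2}$$

We say that (1) *breaks down* if some $x_n$ lies outside $U(z_0,R)$ or some $F'(x_n)$ is not invertible. Put $\Gamma=F'(z_0)^{-1}$ and let $\|\Gamma F(z_0)\|\le a$, where $a>0$. For $\sigma=0$ and a large enough ball, each of the following conditions gives convergence.

CONDITION A (Kantorovich [11]). We have $2al\le1$, where

$$\|\Gamma[F'(x)-F'(y)]\|\le l\|x-y\|. \tag{3}$$

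CONDITION B (Argyros [1]). We have $2a\max\{c,b+2ad\}\le1$, where

$$\|\Gamma[F'(x)-F'(z_0)]\|\le c\|x-z_0\|, \tag{4}$$

$$\|\Gamma F''(z_0)\|\le b,\qquad \|\Gamma[F''(x)-F''(z_0)]\|\le d\|x-z_0\|. \tag{5}$$

Condition B compares derivatives only with their values at the center. However, (5) still bounds $F''$ on the whole ball, so the classical majorant method applies (see [9], [5], [6]). The situation changes if we keep only (4), or if we replace the second part of (5) by its consequence

$$\|\Gamma[F'(x)-F'(z_0)-F''(z_0)(x-z_0)]\|\le \tfrac d2\|x-z_0\|^2 . \tag{6}$$

Then $F'$ need not even be continuous away from $z_0$.

For such hypotheses we know only of sufficient criteria. Under (4) alone, the best known to us is $ac\le0.187\ldots$, due to Gutiérrez and Hernández [10]. For $\sigma>0$ there is a gap even under Condition A, where the known radius is $(1-2al)/(4l)$ (see [2], [7]).

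EXAMPLE 1.1. On $C[0,1]$ let

$$F(x)(s)=x(s)-y(s)-\int_0^1K(s,t)\,g(x(t))\,dt,\qquad g(v)=\int_0^v t\sin(100t)\,dt,$$

where $\|y\|=1/4$, the kernel $K\ge0$ is continuous, and $\int_0^1K(s,t)\,dt=1$. Take $x_0=z_0=0$ and $R=1$. Then $a=1/4$ and $c=1$. Testing on constant functions gives $l\ge|g''(\pi/100)|=\pi$ and $d\ge g'''(0)=200$. None of the criteria above applies.

We shall work with a condition that contains each of (3), (4), (5) and (6).

CONDITION C. Let $u,\omega:[0,R]\to[0,\infty)$ be continuous and nondecreasing, with $u$ convex and $\psi=u+\omega$ strictly increasing. Let $0\le\sigma<R$ and $\psi(\sigma)<1$. For some invertible $\Gamma\in L(E_2,E_1)$ we have $\|\Gamma F(z_0)\|\le a$, and $G(x)=x-\Gamma F(x)$ is a sum $P+H$ of Fréchet differentiable operators such that, with $t=\|x-z_0\|$,

$$\|P'(z_0)\|\le u(0),\qquad \|P'(y)-P'(x)\|\le u(t+\|y-x\|)-u(t), \tag{7}$$

$$\|H'(x)\|\le\omega(t), \tag{8}$$

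whenever $t+\|y-x\|<R$.

The main instance is the following *Taylor condition*. Let $\Gamma=F'(z_0)^{-1}$ and $\omega(0)=0$, let $T$ be the Taylor polynomial of $F$ at $z_0$ of degree $m\ge1$, and suppose

$$\|\Gamma F^{(j)}(z_0)\|\le b_j\quad(2\le j\le m),\qquad \|\Gamma[F'(x)-T'(x)]\|\le\omega(\|x-z_0\|). \tag{9}$$

Then (7) and (8) hold with $H=\Gamma(T-F)$ and $u(t)=\sum_{j=2}^m b_jt^{j-1}/(j-1)!$.

Define

$$f(t)=a-t+\int_0^t\psi(s)\,ds,\qquad t_0=0,\quad r_0=\sigma,$$

and the recursion

$$t_{n+1}=t_n+\frac{f(t_n)}{1-u(t_n)},\qquad 
r_{n+1}=r_n+\frac{f(r_n)+2\int_{t_n}^{r_n}[\psi(r_n)-u(s)]\,ds}{1-\psi(r_n)}. \tag{10}$$

We say that (10) *stops at step $n$* if $r_n\ge R$ or $\psi(r_n)\ge1$. For fixed $u,\omega,R,\sigma$ put

$$a^*=\sup\{a>0:\ \text{(10) never stops}\}\qquad(\sup\emptyset=0).$$

We prove that Newton's method converges whenever $a<a^*$ (Theorem 2.3), and that this inequality can always be verified in finitely many steps (Lemma 2.2). If $u$ is a power series with nonnegative coefficients, as it is in (9), then neither $a^*$ nor any of our error bounds can be improved (Theorem 2.6). Exactness refers throughout to the worst case over all Banach spaces.

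Inequality (7) is the majorant condition of [6]. The sequence $t_n$ is the majorant found by Zabrejko and Nguen [15] for Zincenko's iteration, which linearizes $P$ but not $H$. Our argument measures the distance between that iteration and Newton's, and then constructs equations for which all the resulting inequalities are simultaneously sharp. For $\omega=0$ and $\sigma=0$ we have $r_n=t_n$, and the classical theory is recovered.

**2. Convergence analysis.** Write $\delta_n=t_{n+1}-t_n$ and $p_n=r_n-t_n$, and put

$$\alpha(t,p)=\omega(t+p)+\int_0^1[u(t+p)-u(t+sp)+\omega(t+sp)]\,ds .$$

Since $u$ is convex and nondecreasing, $\alpha$ is nonnegative and nondecreasing in both variables. Note that

$$\alpha(t_n,p_n)p_n=\int_{t_n}^{r_n}[\psi(r_n)+\psi(s)-2u(s)]\,ds .$$

We begin with two lemmas on the scalar recursion.

LEMMA 2.1. *As long as* (10) *has not stopped, we have $\delta_n>0$, $p_{n+1}\ge0$ and*

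$$f(t_{n+1})=\int_{t_n}^{t_{n+1}}[\psi(s)-u(t_n)]\,ds\qquad(\text{if }t_{n+1}\le R), \tag{11}$$

$$(1-\psi(r_n))\,p_{n+1}=[\psi(r_n)-u(t_n)]\,\delta_n+\alpha(t_n,p_n)\,p_n. \tag{12}$$

*Let $\tilde a=a+\eta$ with $\eta>0$, and mark the corresponding quantities by a tilde. If the recursion for $\tilde a$ does not stop before step $N$, then neither does the one for $a$, and*

$$\delta_{n-1}\le\tilde\delta_{n-1},\qquad p_n\le\tilde p_n,\qquad t_n+\eta\le\tilde t_n\qquad(1\le n\le N). \tag{13}$$

*If $\psi$ is only nondecreasing, the same holds with $\delta_n\ge0$.*

Proof. Insert $f(t_n)=(1-u(t_n))\delta_n$ into $f(t)=f(t_n)+\int_{t_n}^t(\psi-1)$. For $t=t_{n+1}$ this gives (11). For $t=r_n$, together with $p_{n+1}=p_n-\delta_n+(r_{n+1}-r_n)$, it gives (12). The signs follow by induction.

By the convexity of $u$, the right sides of (11) and (12) are nondecreasing functions of $t_n,\delta_n,p_n$. The factors $1-u(t_{n+1})$ and $1-\psi(r_n)$ are nonincreasing in these variables. Since $\tilde\delta_0\ge\delta_0+\eta$ and $\tilde p_0=p_0$, induction gives (13). ∎

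When $f$ has a zero in $(0,R)$, let $t^*$ be the smallest one and put

$$e_n=r_n+t^*-2t_n=p_n+(t^*-t_n),\qquad \rho_n=t^*+e_n .$$

LEMMA 2.2. *We have $a<a^*$ if and only if $t^*$ exists and, for some $n$ reached by* (10),

$$\rho_n<R,\qquad 3\psi(\rho_n)-2u(t_n)<1. \tag{14}$$

*In that case $\psi(t^*)<1$, $t_n\uparrow t^*$, and $e_n\to0$ at least geometrically.*

Proof. Suppose $t^*$ exists. As $f(t_k)=\int_{t_k}^{t^*}(1-\psi)$, we have

$$(1-u(t_k))(t^*-t_{k+1})=\int_{t_k}^{t^*}[\psi(s)-u(t_k)]\,ds .$$

Hence $t_k\le t^*$ for all $k$ reached, and $\max\{r_k,t^*\}\le\rho_k$. Add this identity to (12), and use $\delta_k\le t^*-t_k$ and $u(t_k)\le\psi(r_k)$. We get

$$(1-\psi(r_k))\,e_{k+1}\le\int_{t_k}^{t^*}[\psi(r_k)+\psi(s)-2u(t_k)]\,ds+\int_{t_k}^{r_k}[\psi(r_k)+\psi(s)-2u(s)]\,ds. \tag{15}$$

If $\rho_k<R$, the right side is at most $2[\psi(\rho_k)-u(t_k)]e_k$.

Assume (14). Then $\psi(\rho_n)<1$ and

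$$q=\frac{2[\psi(\rho_n)-u(t_n)]}{1-\psi(\rho_n)}<1 .$$

By induction, $r_k\le\rho_k\le\rho_n$ and $e_{k+1}\le qe_k$ for all $k\ge n$. So (10) never stops, and the last assertions of the lemma hold. Since $f'(t^*)<0$, the zero $t^*$ depends continuously on $a$, as do the first $n$ steps of (10). Thus (14) persists when $a$ is slightly increased, and $a<a^*$.

Conversely, let $a<a^*$. Choose $\tilde a=a+\eta>a$ for which (10) never stops, and put

$$\gamma=\min_{0\le t\le R-\eta}[\psi(t+\eta)-\psi(t)]>0 .$$

By (13), for $n\ge1$ we have $r_n<R-\eta$ and

$$1-\psi(r_n)\ge1-\psi(\tilde r_n)+\gamma\ge\max\{\gamma,\ (1+\gamma)(1-\psi(\tilde r_n))\}.$$

The sequence $t_n$ is increasing and bounded. So $\delta_n\to0$, its limit is a zero of $f$, and by the first paragraph this limit is $t^*$.

Write (12) as $p_{n+1}=A_np_n+B_n\delta_n$, where $A_n=\alpha(t_n,p_n)/(1-\psi(r_n))$. The sequences $A_n$ and $B_n$ are bounded. Moreover $\tilde A_n\ge(1+\gamma)A_n$ for $n\ge1$, and $\tilde p_{n+1}\ge\tilde A_n\tilde p_n$. For fixed $j$ and $n\to\infty$ it follows that

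$$p_{n+j}= A_{n+j-1}\cdots A_n\,p_n+o(1)\le(1+\gamma)^{-j}\tilde p_{n+j}+o(1)\le(1+\gamma)^{-j}R+o(1).$$

Hence $p_n\to0$, $\rho_n\to t^*$, and $A_n\to2\omega(t^*)/(1-\psi(t^*))$.

Suppose this last limit were at least $1$. Then $\omega(t^*)>0$, so (12) gives $\tilde p_n>0$ for large $n$. Also $\tilde A_n\ge1+\gamma/2$ for large $n$. This contradicts $\tilde p_n<R$. Therefore $3\psi(t^*)-2u(t^*)<1$, and (14) holds for large $n$. ∎

We turn to the operator equation.

THEOREM 2.3. *Assume Condition C and $a<a^*$. Then for every $x_0$ with $\|x_0-z_0\|\le\sigma$, Newton's method* (1) *does not break down and converges to a solution $x^*$ of* (2). *This is the only solution in $\overline U(z_0,t^*)$. For all $n\ge0$,*

$$\|x_n-z_0\|\le r_n,\qquad \|x_{n+1}-x_n\|\le r_n+r_{n+1}-2t_n,\qquad \|x_n-x^*\|\le r_n+t^*-2t_n. \tag{16}$$

Proof. Let $\|x-z_0\|\le t$, $\|y-x\|\le s$ and $t+s<R$. From (7), (8), the convexity of $u$ and the mean value inequality,

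$$\|P'(x)\|\le u(t),\qquad\|P'(y)-P'(x)\|\le u(t+s)-u(t),\qquad\|H(y)-H(x)\|\le\int_t^{t+s}\omega. \tag{17}$$

Starting at the center $z_0$, define an auxiliary sequence by

$$z_{n+1}=G(z_n)+P'(z_n)(z_{n+1}-z_n). \tag{18}$$

As in [15], we have $\|z_n-z_0\|\le t_n$ and $\|G(z_n)-z_n\|\le f(t_n)$. Indeed, this is true for $n=0$. If it is true for $n$, then $z_{n+1}$ exists and $\|z_{n+1}-z_n\|\le\delta_n$. The vector

$$G(z_{n+1})-z_{n+1}=[P(z_{n+1})-P(z_n)-P'(z_n)(z_{n+1}-z_n)]+[H(z_{n+1})-H(z_n)]$$

then has norm at most $f(t_{n+1})$, by (17) and (11). Consequently $z_n$ converges to a fixed point $x^*$ of $G$, and $\|x^*-z_n\|\le t^*-t_n$. It is the only fixed point in $\overline U(z_0,t^*)$, because $\|G'\|\le\psi(t^*)<1$ there.

We claim that $x_n$ is defined and

$$\|x_n-z_n\|\le p_n. \tag{19}$$

This holds for $n=0$. If it holds for $n$, then $\|x_n-z_0\|\le r_n<R$ and $\|G'(x_n)\|\le\psi(r_n)<1$. So $F'(x_n)$ is invertible, and (1) is equivalent to

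$$x_{n+1}=G(x_n)+G'(x_n)(x_{n+1}-x_n). \tag{20}$$

Subtracting (18), we find

$$\begin{aligned}(I-G'(x_n))(x_{n+1}-z_{n+1})={}&[G'(x_n)-P'(z_n)](z_{n+1}-z_n)\\&+[G(x_n)-G(z_n)-G'(x_n)(x_n-z_n)].\end{aligned}$$

By (17), the first term on the right has norm at most $[\psi(r_n)-u(t_n)]\delta_n$. In the second term, the contributions of $P$ and $H$ are bounded respectively by

$$\int_{t_n}^{r_n}[u(r_n)-u(s)]\,ds\qquad\text{and}\qquad\int_{t_n}^{r_n}\omega(s)\,ds+\omega(r_n)p_n .$$

These add up to $\alpha(t_n,p_n)p_n$. Now (12) gives (19) for $n+1$.

The bounds (16) follow from (19) and the estimates for $z_n$. Convergence follows from Lemma 2.2. ∎

To prove the converse we need to prescribe derivatives at finitely many points without violating (8). Extend $\omega$ by the constant $\omega(R)$ beyond $R$, and put $\omega_\varepsilon=\max\{\omega-\varepsilon,0\}$ for $\varepsilon>0$.

LEMMA 2.4. *Let $X$ be a finite-dimensional real normed space. Let $H_0:X\to X$ be Lipschitz, with $H_0(0)=0$ and $\|H_0'(x)\|\le\omega_\varepsilon(\|x\|)$ almost everywhere. Let $y_i$ be finitely many distinct points and $V_i$ linear maps with $\|V_i\|\le\omega_\varepsilon(\|y_i\|)$. Then there is a $C^\infty$ map $H:X\to X$ with*

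$$\|H'(x)\|\le\omega(\|x\|),\qquad H(y_i)=H_0(y_i),\qquad H'(y_i)=V_i .$$

*If $\omega(0)=0$, then $H$ can be taken to vanish near $0$.*

Proof. Around those $y_i$ with $\omega(\|y_i\|)>0$, fix disjoint closed balls on which $\omega(\|x\|)>0$. On these balls $\omega(\|x\|)-\omega_{\varepsilon/2}(\|x\|)\ge2\beta$ for some $\beta>0$.

Let $H_1$ be a mollification of $H_0$. If the mollification radius is small, then $\|H_1'(x)\|\le\omega_{\varepsilon/2}(\|x\|)$ everywhere, and $H_1=H_0=0$ wherever $\omega(\|x\|)\le\varepsilon/2$. So nothing more is needed at the points $y_i$ with $\omega(\|y_i\|)=0$.

In each of the chosen balls, add $H_0(y_i)-H_1(y_i)$ times a fixed bump function equal to $1$ at $y_i$. These vectors tend to $0$ with the mollification radius. We thus obtain $H_2$ with the required values and with $\|H_2'(x)\|\le\omega(\|x\|)-\beta$ on the balls.

Finally, near $y_i$ add $\chi(v)(V_i-H_2'(y_i))v$, where $v=x-y_i$ and

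$$\chi(v)=\chi_0\big(\lambda^{-1}\log(1/|v|)\big).$$

Here $|v|$ is a Euclidean norm, and $\chi_0:\mathbb R\to[0,1]$ is smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. As $\lambda\to\infty$, the support of $\chi$ shrinks to $0$ and $\sup|v|\,|\chi'(v)|\to0$. On that support the new derivative is therefore within $o(1)$ of a convex combination of $V_i$ and $H_2'(y_i)$. Both have norm less than $\omega(\|y_i\|)$, so a large $\lambda$ will do. ∎

The next lemma constructs the extremal equations. The treatment of the $\tau$-monomials in its proof is akin to the description of Newton iterates by derivation trees in [4].

LEMMA 2.5. *Let $u$ be a power series with nonnegative coefficients, and let $N\ge1$. In this lemma form $\psi,f,t_n,r_n$ from $u$ and $\omega_\varepsilon$. Suppose that* (10) *does not stop before step $N$ and that $\delta_n>0$ for $n<N$.*

*Then there is a $C^\infty$ map $F$ on the ball $U(0,R)$ of a finite-dimensional $\ell^1$ space, satisfying Condition C for $a,u,\omega$ with $z_0=0$ and $\Gamma=I$, which has Newton iterates $x_0,\dots,x_N$ with*

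$$\|x_n\|=r_n,\qquad \|x_k-x_n\|=r_k+r_n-2t_n\quad(n<k\le N,\ k-n\text{ odd}). \tag{21}$$

*If $r_N<R$ and $\psi(r_N)\ge1$, then $F'(x_N)$ is singular. If $u=0$, the space can be taken two-dimensional.*

Proof. Put $\Pi(t)=\int_0^tu$ and $\Omega(t)=\int_0^t\omega_\varepsilon$. Let $\kappa=1/\psi(r_N)$ if $r_N<R$ and $\psi(r_N)\ge1$, and let $\kappa=0$ otherwise.

Take the $\ell^1$ norm on $\mathbb R^{2N+2}$, with coordinates listed in the order

$$\xi_0,\ \tau_1,\ \xi_1,\ \dots,\ \tau_N,\ \xi_N,\ \zeta .$$

A hat denotes the corresponding unit vector. The points

$$x_n=\sum_{k=1}^n\delta_{k-1}\hat\tau_k+p_n\hat\xi_n\qquad(0\le n\le N)$$

are distinct and satisfy (21). For a differentiable map $M$ and $n<N$ write

$$L_nM=M(x_n)+M'(x_n)(x_{n+1}-x_n).$$

We construct $G=P+H$ with $L_nG=x_{n+1}$ and put $F(x)=x-G(x)$.

*The operator $H$.* Let $s_i(x)$ be the sum of the absolute values of the first $i$ coordinates of $x$, with $s_0=0$. For $1\le i\le2N-1$, let coordinate number $i+2$ of $H_0(x)$ be $\Omega(s_i)-\Omega(s_{i-1})$, and let the other coordinates be $0$. Almost everywhere, the $j$th partial derivative of $H_0$ is either $0$ or has norm

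$$\omega_\varepsilon(s_j)+\sum_{j<i\le 2N-1}[\omega_\varepsilon(s_i)-\omega_\varepsilon(s_{i-1})]\le\omega_\varepsilon(\|x\|).$$

Hence $\|H_0'(x)\|\le\omega_\varepsilon(\|x\|)$.

For $n<N$ choose a functional $\phi_n$ of norm one with

$$\phi_n(x_{n+1}-x_n)=\|x_{n+1}-x_n\|=r_{n+1}-r_n+2p_n,$$

and put $V_nv=\omega_\varepsilon(r_n)\phi_n(v)\hat\xi_{n+1}$. Put $V_N=\kappa\,\omega_\varepsilon(r_N)I$. Apply Lemma 2.4 at the points $x_n$, and also at $0$ with $V=0$ if $\sigma>0$. We obtain $H$ with $H(0)=0$ and

$$\begin{aligned}L_nH={}&\sum_{k=1}^n[\Omega(t_k)-\Omega(t_{k-1})]\hat\tau_{k+1}\\&+[\Omega(r_n)-\Omega(t_n)+\omega_\varepsilon(r_n)(r_{n+1}-r_n+2p_n)]\hat\xi_{n+1}.\end{aligned} \tag{22}$$

*The operator $P$.* Expand $\Pi(\xi_0+\tau_1+\dots+\zeta)$ into monomials $M$, each taken with its nonnegative coefficient. We shall choose vectors $v_M$ with $\|v_M\|\le1$ and set

$$P(x)=a\hat\tau_1+\sum_MM(x)\,v_M .$$

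The norm of a multilinear map on $\ell^1$ is its largest value on tuples of coordinate vectors. So for any such choice $\|P^{(j)}(x)\|\le\Pi^{(j)}(\|x\|)$ for $j\ge1$, and (7) holds. There are three kinds of monomials.

(a) *$M$ contains $\zeta$.* Put $v_M=\kappa\hat\zeta$. Then $L_nM=0$ for all $n$. If $r_N<R$, we also get $P'(x_N)\hat\zeta=\kappa u(r_N)\hat\zeta$.

(b) *$M$ contains only variables $\tau_k$.* Let $j$ be the largest index present. Put $\nu=j-1$ if $M$ is linear in $\tau_j$, and $\nu=j$ otherwise. Then $L_nM=0$ for $n<\nu$, and $L_nM=M(x_N)$ for $n\ge\nu$. Put $v_M=\hat\tau_{\nu+1}$, or $v_M=0$ if $\nu=N$.

These monomials add up to $\Pi(\tau_1+\dots+\tau_N)$, so their values $L_nM$ add up to

$$S_n=\Pi(t_n)+u(t_n)\delta_n .$$

Their contribution to $L_nP$ is therefore $\sum_{k=0}^n(S_k-S_{k-1})\hat\tau_{k+1}$, where $S_{-1}=0$.

(c) *$M$ contains some $\xi_j$ but not $\zeta$.* Take the smallest such $j$. Then $L_nM\ne0$ is possible only for $n=j-1$ or $n=j$. If $L_{j-1}M\ne0$, then $M$ is $\xi_j$ times a monomial in $\tau_1,\dots,\tau_{j-1}$, and in that case $L_jM=0$. So there is at most one $n$ with $L_nM\ne0$. Put $v_M=\operatorname{sgn}(L_nM)\hat\xi_{n+1}$ for this $n$, and $v_M=0$ if there is none.

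The contribution of these monomials to $L_nP$ is $\sum|L_nM|\,\hat\xi_{n+1}$. To compute it, note first that

$$\sum L_nM=\Pi(r_n)+u(r_n)(r_{n+1}-r_n)-S_n .$$

If $M$ involves a variable other than $\tau_1,\dots,\tau_n,\xi_n$, then $L_nM\ge0$. Otherwise $L_nM=(1-i)M(x_n)\le0$, where $i\ge1$ is the exponent of $\xi_n$. These nonpositive values add up to $\Pi(r_n)-\Pi(t_n)-u(r_n)p_n$. Hence

$$\sum|L_nM|=\Pi(r_n)+u(r_n)(r_{n+1}-r_n)-S_n+2\int_{t_n}^{r_n}[u(r_n)-u(s)]\,ds. \tag{23}$$

*Verification.* The first equation in (10) says that $t_{k+1}=a+S_k+\Omega(t_k)$. By (22) and (b), the coefficient of $\hat\tau_{k+1}$ in $L_nG$ is thus $\delta_k$ for $0\le k\le n$. By (22) and (23), the coefficient of $\hat\xi_{n+1}$ is

$$f(r_n)+r_n+\psi(r_n)(r_{n+1}-r_n)+2\int_{t_n}^{r_n}[\psi(r_n)-u(s)]\,ds-t_{n+1},$$

which equals $p_{n+1}$ by the second equation in (10). All other coefficients vanish. So (20) holds. Since $\|G'(x_n)\|\le\psi(r_n)<1$, the point $x_{n+1}$ is the Newton iterate of $x_n$.

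Also $\|F(0)\|=a$. If $\kappa\neq0$, then $G'(x_N)\hat\zeta=\hat\zeta$, so $F'(x_N)$ is singular.

*The case $u=0$.* In the $\ell^1$ plane take $x_n=(t_n,(-1)^np_n)$, $P\equiv(a,0)$ and

$$H_0(\tau,\xi)=\big(\Omega(|\tau|),\ -\operatorname{sgn}\xi\,[\Omega(|\tau|+|\xi|)-\Omega(|\tau|)]\big).$$

Both partial derivatives of $H_0$ have norm $\omega_\varepsilon(|\tau|+|\xi|)$ almost everywhere. Define $V_n$ as before, with $(0,(-1)^{n+1})$ in place of $\hat\xi_{n+1}$. The same computation gives (20) and (21), and $G'(x_N)=I$ if $\kappa\ne0$. ∎

THEOREM 2.6. *Let $u,\omega,R,\sigma$ be as in Condition C, and let $u$ be a power series with nonnegative coefficients.*

(i) *If $a>a^*$, there is a finite-dimensional $C^\infty$ system satisfying Condition C for which Newton's method breaks down from some $x_0$ with $\|x_0-z_0\|=\sigma$.*

(ii) *If $a<a^*$, then for every $n$ each bound in* (16) *equals the supremum of its left side over all such systems and starting points.*

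*If $u=0$, dimension two suffices. If $u$ and $\omega$ come from the Taylor condition* (9), *the systems can be chosen to satisfy* (9).

Proof. A superscript $\varepsilon$ will refer to the recursion formed from $u$ and $\omega_\varepsilon$. It stops exactly when $r_n^\varepsilon\ge R_\varepsilon$, where

$$R_\varepsilon=\sup\{t\le R:\ u(t)+\omega_\varepsilon(t)<1\}.$$

As $\psi$ is strictly increasing, $R_\varepsilon\to R_0$ when $\varepsilon\to0$. Any finite number of steps of (10) also depends continuously on $\varepsilon$ at $0$.

(i) Choose $a_1\in(a^*,a)$. The recursion for $a_1$ stops at some step $N_1\ge1$. For small $\varepsilon$ we then have

$$r^\varepsilon_{N_1}(a_1)+(a-a_1)>R_\varepsilon,\qquad \delta_n^\varepsilon(a_1)>0\quad(n<N_1).$$

By (13), the $\varepsilon$-recursion for $a$ stops at some step $N$ with $1\le N\le N_1$, and $\delta_n^\varepsilon(a)>0$ for $n<N$. Lemma 2.5 gives the required system.

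(ii) Apply Lemma 2.5 with $N>n$ and $N-n$ odd, and let $\varepsilon\to0$. By (21), the first two bounds in (16) are approached. For the third, Theorem 2.3 gives

$$\|x_n-x^*\|\ge\|x_n-x_N\|-\|x_N-x^*\|\ge r_N^\varepsilon+r_n^\varepsilon-2t_n^\varepsilon-e_N .$$

Let $\varepsilon\to0$ and then $N\to\infty$. The right side tends to $r_n+t^*-2t_n$.

In the situation of (9), $H$ vanishes near $0$, and $P$ is a polynomial of degree at most $m$ with $P'(0)=0$ and $\|P^{(j)}(0)\|\le b_j$. So $F'(0)=I$ and $T=I-P$, and (9) holds. ∎

Suppose that $u$ and $\omega$ are given on $[0,\infty)$ and $\psi$ is unbounded. Then $a^*$ is the same for all $R$ with $\psi(R)\ge1$. We may run the proof of (i) with $\psi(R)>2$ and $\varepsilon<1$, and enlarge $R$ beyond $r^\varepsilon_N$ before applying Lemma 2.5. The breakdown is then caused by a singular derivative.

**3. Applications and concluding remarks.** In the three corollaries $\Gamma=F'(z_0)^{-1}$. We first consider the center-Lipschitz condition on its own.

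COROLLARY 3.1. *There is an absolute constant $h^*$, with $0.267<h^*<0.268$, which has the following properties for $x_0=z_0$.*

(i) *If* (4) *holds on $U(z_0,1/c)$ and $ac<h^*$, then Newton's method converges to a solution of* (2).

(ii) *If $ac>h^*$, there is a $C^\infty$ map of the $\ell^1$ plane with $\|\Gamma F(z_0)\|=a$, satisfying* (4) *everywhere, for which some $F'(x_n)$ is singular.*

Proof. Rescale so that $c=1$ and $a=h$. Apply Theorems 2.3 and 2.6 with $u=0$ and $\omega(t)=t$, and let $h^*=a^*$. It remains to locate $h^*$. Here $t^*=1-\sqrt{1-2h}$, and (10) reads

$$t_{n+1}=h+\tfrac12t_n^2,\qquad r_{n+1}=\frac{h+\frac32r_n^2-2t_nr_n}{1-r_n}.$$

Put $\bar\rho=(2-t^*)/5$. From $t_n\le t^*$ we get

$$r_{n+1}-r_n\ge\frac{5(r_n-t^*)(r_n-\bar\rho)}{2(1-r_n)} .$$

So the recursion eventually stops if some $r_n$ exceeds both $t^*$ and $\bar\rho$. On the other hand, (15) gives

$$(1-t^*-e_n)\,e_{n+1}\le(2t^*+\tfrac32e_n)\,e_n .$$

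So if some $\rho_n$ is less than $\bar\rho$, then $e_k$ decreases to $0$ from that index on, and the recursion never stops. To five decimals we find:

| $h$ | $t^*$ | $\bar\rho$ | $t_4$ | $r_2$ | $r_3$ | $r_4$ | deciding value |
|---|---|---|---|---|---|---|---|
| .267 | .31736 | .33653 | .31592 | .31563 | .32933 | .33349 | $\rho_4=.33636<\bar\rho$ |
| .268 | .31882 | .33624 | .31735 | .31706 | .33103 | .33539 | $r_5=.33682>\bar\rho$ |

Both inequalities persist under small changes of $h$. ∎

REMARK 3.2. In Example 1.1 we have $ac=1/4<h^*$, so Newton's method converges. The convergence is eventually quadratic, since $F$ is smooth and $F'(x^*)$ is invertible.

The maps in Corollary 3.1(ii) are affine near $z_0$. On any ball they satisfy (3) for some $l$, and (5) with $b=0$ for some $d$. Thus $h^*$ is the exact threshold for $ac$ if the criterion is not to depend on $l$ and $d$.

No real scalar equation is extremal here, because on the line $ac<5/18$ suffices. To see this, normalize so that $z_0=0$, $c=F'(0)=1$ and $F(0)\le0$. Then $t^*<1/3$, and $F$ has a zero $x^*\in[0,t^*]$. A Newton step from $x\in[0,t^*]$ ends at or below $x+f(x)/(1-x)\le t^*$. It multiplies the distance to $x^*$ by at most $2t^*/(1-t^*)<1$. The iterates from $0$ therefore stay in $[0,t^*]$ and converge.

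Our theorems also give new information under Condition A.

COROLLARY 3.3. *Let $h=al<1/2$ and $\Lambda=\log_2\frac1{1-2h}$.*

(i) *If* (3) *holds on $U(z_0,1/l)$, then Newton's method converges to the same solution from every $x_0$ with*

$$\|x_0-z_0\|\le\frac1{l(\Lambda+5)} .$$

(ii) *Let $0<\varepsilon<1$. For every $h$ sufficiently close to $1/2$ there are a finite-dimensional quadratic map satisfying Condition A with these $a,l$, and a point $x_0$ with $\|x_0-z_0\|=1/((1-\varepsilon)l\Lambda)$, from which Newton's method reaches a singular derivative.*

Proof. Rescale so that $l=1$, and take $u(t)=t$, $\omega=0$ and $\sigma>0$. Put

$$w=\sqrt{1-2h},\qquad D_n=1-t_n,\qquad k_n=w^2/D_n^2,\qquad v_n=D_n/p_n .$$

Then $D_{n+1}=D_n(1+k_n)/2$. It follows that $k_n=\tanh^2(2^n\operatorname{artanh}w)$ and $k_n\le4^nw^2$. Equation (12) becomes $(D_n-p_n)p_{n+1}=p_n\delta_n+p_n^2/2$, that is,

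$$v_{n+1}=\frac{(1+k_n)\,v_n(v_n-1)}{(1-k_n)v_n+1},\qquad v_0=1/\sigma. \tag{24}$$

The recursion stops exactly when $v_n\le1$.

(i) The right side of (24) increases with $k_n$. Hence $v_{n+1}\ge v_n-2$ always, and $v_{n+1}\ge v_n$ if $k_n\ge1/2$ and $v_n\ge5/2$. For $n\ge\lceil\Lambda/2\rceil$ we have $k_n\ge\tanh^21>1/2$. So if $v_0\ge\Lambda+9/2$, then $v_n\ge5/2$ for all $n$. For $v_0=\Lambda+5$ this remains true when $h$ is slightly increased. Thus $a<a^*$, and Theorem 2.3 applies.

(ii) Let $v_0=(1-\varepsilon)\Lambda$, and suppose that the recursion never stops. For $n\le(1-\varepsilon/2)\Lambda/2$ we have $k_n\le2^{-\varepsilon\Lambda/2}$. For these $n$, as long as $v_n\le\Lambda$, equation (24) gives

$$v_{n+1}\le\frac{1+k_n}{1-k_n}\Big(v_n-2+\frac2{v_n+1}\Big)\le v_n-2+\frac2{v_n+1}+o(1),$$

uniformly as $\Lambda\to\infty$. So $v_n$ falls by at least $1/2$ at each of these steps, and by at least $2-\varepsilon/2$ while $v_n\ge8/\varepsilon$. It drops below $1$ within $(1-\varepsilon)\Lambda/(2-\varepsilon/2)+O(1/\varepsilon)$ steps. For large $\Lambda$ this number is less than $(1-\varepsilon/2)\Lambda/2$, a contradiction.

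So the recursion stops at some step $N$. Apply Lemma 2.5 with $R>r_N$. As $\omega=0$, we have $H=0$, and $F$ is quadratic. ∎

REMARK 3.4. There is a simpler sufficient criterion, which explains the quantity $b+2ad$ in Condition B. Assume Condition C with $\sigma=0$, and suppose that

$$\varphi(t)=a-t+\int_0^t(u+3\omega)$$

has a zero in $(0,R)$. We use the usual majorization (cf. [13], [2]). Put $s_0=0$ and $s_{n+1}=s_n+\varphi(s_n)/(1-\psi(s_n))$. Since $\varphi$ is strictly convex and $1-\psi\ge-\varphi'$, this sequence increases and stays below the first zero of $\varphi$. By induction $\|x_{n+1}-x_n\|\le s_{n+1}-s_n$, because (17) gives

$$\|\Gamma F(x_{n+1})\|\le\int_{s_n}^{s_{n+1}}[u(t)-u(s_n)+\omega(t)+\omega(s_n)]\,dt\le\varphi(s_{n+1}).$$

So Newton's method converges.

For $u(t)=bt$ and $\omega(t)=dt^2/2$, the inequality $\varphi(2a)\le0$ is precisely $2a(b+2ad)\le1$. On a ball of radius greater than $2a$, the convergence assertion under Condition B therefore survives when (4) is dropped and the second part of (5) is weakened to (6).

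The exact threshold can be considerably larger. For $b=0$, Condition B requires $a^2d\le1/4$. For $d=R=1$ and $a=0.7$, so that $a^2d=0.49$, we find $\rho_3=0.807\ldots<\sqrt{2/3}$, and (14) holds.

Computer-assisted existence proofs usually check that $G$ is a contraction of a ball into itself. Examples are the radii polynomial method [3] and Krawczyk's test. Such tests are not normally taken to certify quadratic convergence of Newton's method (see [12]). For their normwise form with the exact inverse $\Gamma$ we obtain the following.

COROLLARY 3.5. *Let $x_0=z_0$.*

(i) *If* (4) *holds on $U(z_0,R)$ with $c>0$ and $a+cR^2\le R$, then Newton's method converges to a solution $x^*$ and stays in $U(z_0,a+ca^2)$.*

(ii) *Let the spaces be complex and $F$ holomorphic. Suppose that $\|I-\Gamma F'(x)\|\le\theta$ on $U(z_0,R)$, where $\theta>0$ and $a+\theta R\le R$. Then $z_0$ is an approximate zero in the sense of Smale's theory* [14]:

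$$\|x_n-x^*\|\le2^{1-2^n}\|x_0-x^*\|\qquad(n\ge0).$$

Proof. (i) The hypothesis implies $h=ac\le1/4$ and $R\ge a+ca^2$. Take $c=1$. For $h=1/4$ we find $r_2=7/24$ and $\rho_3<0.3082<\bar\rho$. So all $r_n$ are less than $0.3082$, and $t^*<0.2929$.

By (11) and (12), both $\delta_{n+1}$ and $(1-r_n)p_{n+1}$ are quadratic forms in $t_n,\delta_n,p_n$ with nonnegative coefficients. By induction, replacing $1/4$ by $\lambda/4$ with $\lambda\le1$ multiplies $\delta_n$ and $p_n$ $(n\ge1)$ by at most $\lambda^2$. In the original units this gives

$$r_n\le a+0.94\,ca^2,\qquad t^*\le a+\tfrac{11}{16}ca^2. \tag{25}$$

Thus (10) never stops for the given $R$. Since $\rho_n\to t^*$ and $ct^*<1/3$, (14) holds for large $n$.

(ii) Rescale so that $R=1$, and enlarge $a$ to $1-\theta$. Schwarz's lemma gives (4) with $c=\theta$, so (i) applies. The iterates and $x^*$ lie in the ball of radius $a+\theta a^2=1-\theta(1-a^2)$. On this ball $\|G'\|\le5/16$, and Cauchy's estimate gives $\|G''\|\le1/(1-a^2)$.

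The errors $\eta_n=\|x_n-x^*\|$ therefore satisfy

$$\eta_{n+1}\le K\eta_n^2,\qquad K=\frac8{11(1-a^2)} .$$

By (16) and (25), $\eta_1\le t^*-a\le\frac{11}{16}\theta a^2$. Hence $K\eta_1\le a^2/(2(1+a))\le1/4$. Also $\eta_1=\|G(z_0)-G(x^*)\|\le\theta\eta_0^2/2\le\eta_0/2$. For $n\ge1$ we conclude that

$$\eta_n\le4^{1-2^{n-1}}\eta_1\le2^{1-2^n}\eta_0 .\qquad∎$$

REMARK 3.6. The only properties of $H$ needed for (16) are the last inequality in (17) and the bound $\|H'(x_n)\|\le\omega(r_n)$. In finite dimensions the theorem therefore remains true for locally Lipschitz $H$ satisfying (8) almost everywhere, with any element of Clarke's generalized Jacobian in place of $H'(x_n)$. The factor $3$ in (14) corresponds to the constant $1/3$ known for piecewise linear equations [8].

We have not decided the case $a=a^*$. Nor have we found the exact threshold when (4) and (5) are imposed together with a fixed finite $d$, or the thresholds for Hilbert spaces, which may be larger.

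## References

[1] I. K. Argyros, *A new Kantorovich-type theorem for Newton's method*, Appl. Math. (Warsaw) 26 (1999), 151–157.

[2] X. Chen and T. Yamamoto, *Convergence domains of certain iterative methods for solving nonlinear equations*, Numer. Funct. Anal. Optim. 10 (1989), 37–48.

[3] S. Day, J.-P. Lessard and K. Mischaikow, *Validated continuation for equilibria of PDEs*, SIAM J. Numer. Anal. 45 (2007), 1398–1424.

[4] J. Esparza, S. Kiefer and M. Luttenberger, *Newtonian program analysis*, J. ACM 57 (2010), art. 33.

[5] J. A. Ezquerro, D. González and M. Á. Hernández, *A general semilocal convergence result for Newton's method under centered conditions for the second derivative*, ESAIM Math. Model. Numer. Anal. 47 (2013), 149–167.

[6] O. P. Ferreira and B. F. Svaiter, *Kantorovich's majorants principle for Newton's method*, Comput. Optim. Appl. 42 (2009), 213–229.

[7] O. P. Ferreira and B. F. Svaiter, *A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance*, J. Complexity 28 (2012), 346–363.

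[8] A. Griewank, J.-U. Bernt, M. Radons and T. Streubel, *Solving piecewise linear equations in abs-normal form*, arXiv:1701.00753.

[9] J. M. Gutiérrez, *A new semilocal convergence theorem for Newton's method*, J. Comput. Appl. Math. 79 (1997), 131–145.

[10] J. M. Gutiérrez and M. A. Hernández, *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal. 20 (2000), 521–532.

[11] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[12] K. Lee, *Effective alpha theory certification using interval arithmetic: alpha theory over regions*, arXiv:2405.04842.

[13] W. C. Rheinboldt, *A unified convergence theory for a class of iterative processes*, SIAM J. Numer. Anal. 5 (1968), 42–63.

[14] S. Smale, *Newton's method estimates from data at one point*, in: The Merging of Disciplines, Springer, New York, 1986, 185–196.

[15] P. P. Zabrejko and D. F. Nguen, *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim. 9 (1987), 671–684.
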